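\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[ruled,vlined,norelsize]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Counting Proof that Greedy Pipelining Is Optimal\\
for In-Order Unidirectional Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel reduction can be pipelined by cutting its message into segments.
Lowery and Langou proved that, for any given segmentation, their greedy
algorithm is the fastest among the algorithms that reduce the segments in
order. Their system is unidirectional, fully connected and homogeneous, and
their operation is associative and commutative. We give a short proof of this
theorem under the same assumptions. It rests on one count: the first $j$
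communications of a segment use up $2j$ of the occasions on which a processor
becomes available, no matter which processors take part. The same count gives
a recurrence for the start times of the greedy schedule.
\end{abstract}

\section{Introduction}\label{intro}

Parallel programs often have to combine one message from each processor,
entry by entry, and leave the result on a root processor. This collective
communication is called a reduction. A long message is usually cut into
segments, so that processors that are done with one segment can move on to the
next. One must then decide who sends each segment to whom, and when.

For an associative and commutative operation, Lowery and
Langou~\cite{LL} proposed the uni-greedy algorithm. Among the processors that
still hold a segment, it pairs the two that are available first. They proved
that in a unidirectional, fully connected, homogeneous system, no algorithm
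that reduces the same segments in order finishes sooner. We give a simpler
proof of their theorem. Like theirs, it covers any number of processors,
segments of unequal sizes, and nonzero computation time.

The original proof follows the times at which the processors are next
available, in the greedy schedule and in a competing one. The two schedules
overwrite different times at each step, so the times must be sorted and
compared again after every communication. This takes two sorted vectors per
schedule, a case analysis for inserting an entry into a sorted vector, a second
case analysis for a single communication, and inductions within a segment and
across segments.

Our proof keeps the overwritten times. The list of all availability times,
used or not, is given by one formula in the earlier start times, and this
formula does not depend on who was paired with whom. The lists of two schedules
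can therefore be compared as they stand. We never need to know which entries
have been used, only how many. What remains is one induction, without sorted
vectors or case analysis.

\section{Model}\label{model}

We use the model of~\cite{LL}. There are $p\ge2$ identical processors
$0,\dots,p-1$, and processor $0$ is the root. Any two processors can
communicate directly. The system is unidirectional: a processor takes part in
one communication at a time, as sender or as receiver. It cannot compute while
it communicates.

The message is cut into $q$ segments of given sizes $s_1,\dots,s_q$.
Communication costs follow Hockney's linear model~\cite{Hockney}, with latency
$\alpha\ge0$ and inverse bandwidth $\beta\ge0$. Combining data costs
$\gamma\ge0$ per element. A communication of segment $k$ thus occupies the
sender for time $c_k$ and the receiver, which also does the combining, for
time $w_k$, where
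\[
  c_k=\alpha+\beta s_k, \qquad w_k=c_k+\gamma s_k .
\]

Every processor other than the root sends each segment exactly once, after
which it has finished with that segment. The root never sends. It has finished
with a segment when it holds the result for that segment. An algorithm
\emph{reduces the segments in order} if each processor finishes with segment
$k$ before it works on segment $k+1$. Different processors may work on
different segments at the same time.

\section{Greedy Schedules and Related Work}\label{related}

The closest work is~\cite{LL}, which contains the algorithm, the theorem, and
the only earlier proof of the theorem that we know. We keep its general plan,
which is to show that the greedy schedule never falls behind. The inequality
between start times that we prove also arises there, as a consequence of the
comparison of sorted vectors. Our contribution is to prove it directly by
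counting.

Lowery and Langou adapted their proof from the work of Cosnard and
Robert~\cite{CR} on parallel QR factorization by Givens rotations. The greedy
ordering of rotations was also studied by Modi and Clarke~\cite{MC} and by
Cosnard, Muller and Robert~\cite{CMR}; see Bouwmeester et al.~\cite{BJLR} for
an account. Rows play the part of processors and columns that of segments.
All rotations take unit time, and the greedy schedule can be described by
counting the zeros in each column after each round. In a reduction the
durations differ between sender and receiver and between segments, so we count
after each communication instead.

For a single segment, the greedy rule is Huffman's algorithm~\cite{Huffman}
with weights $x$ and $y$ merged into $\max(x,y)+w_1$.
Golumbic~\cite{Golumbic} studied this kind of merging for integer weights and
unit cost, and Parker~\cite{Parker} treated general merging functions. Listing
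merged and unmerged weights together is familiar from Gallager's sibling
property of Huffman codes~\cite{Gallager}, and Corollary~\ref{recurrence} below
is an analogue of that property. A pipeline requires control of more than the
final weight of the tree, because the next segment depends on the release time
of every sender.

Haeupler et al.~\cite{HHKP} give an optimal aggregation schedule for a complete
network with both communication and computation costs. Their messages are not
segmented, and their processors can receive several messages at once. Our proof
does not use any of the results cited in this section.

\section{The Greedy Algorithm in a Unidirectional System}\label{algor}

As in~\cite{LL}, a schedule that reduces the segments in order is written down
one segment at a time. The \emph{state} $x_a$ of processor $a$ is the time at
which it completes the last task assigned to it so far. Initially $x_a=0$.

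For segment $k$, all processors begin \emph{active}, and there are $p-1$
send/receive pairs, labeled $(k,1),\dots,(k,p-1)$. Pair $(k,j)$ consists of an
active sender $a\ne0$, an active receiver $b\ne a$, and a start time
\begin{equation}\label{ready}
  t_{k,j}\ge\max(x_a,x_b).
\end{equation}
It sets $x_a$ to $t_{k,j}+c_k$ and $x_b$ to $t_{k,j}+w_k$, and it makes $a$
inactive for the rest of the segment. The pairs of a segment are numbered in
the order in which they start:
\begin{equation}\label{order}
  t_{k,1}\le t_{k,2}\le\dots\le t_{k,p-1}.
\end{equation}
Only two processors are active before the last pair of a segment, so the
receiver of that pair is the root. The \emph{completion time} of the schedule
is the final state of the root, $t_{q,p-1}+w_q$.

Algorithm~\ref{greedy} is the uni-greedy algorithm. We write $g_{k,j}$ for its
start times. Ties may be broken in any way, and either processor of a pair may
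send, subject to the rule that the root does not.

\begin{algorithm}[ht]
  $x_a\leftarrow0$ for every processor $a$\;
  \For{$k=1$ \KwTo $q$}{
    make every processor active\;
    \For{$j=1$ \KwTo $p-1$}{
      choose two active processors $a,b$ with the smallest states,
      named so that $a\ne0$\;
      $g_{k,j}\leftarrow\max(x_a,x_b)$\;
      $a$ sends segment $k$ to $b$ at time $g_{k,j}$\;
      $x_a\leftarrow g_{k,j}+c_k$, \ $x_b\leftarrow g_{k,j}+w_k$\;
      make $a$ inactive\;
    }
  }
  \caption{Uni-greedy schedule~\cite{LL}}\label{greedy}
\end{algorithm}

After the greedy pair $(k,j)$, every active processor has state at least
$g_{k,j}$. Hence the greedy start times satisfy~\eqref{order}, and the
algorithm produces a schedule. (In~\cite{LL}, condition~\eqref{order} is
enforced by raising the states of waiting active processors to the latest start
time. This allows the same schedules and changes no state in the greedy one.)

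\subsection{Proof of Optimality}\label{opt-proof}

Given a schedule with start times $t$, keep a list for segment $k$ as follows.
Begin with $p$ entries, the states in which the processors enter the segment.
At each pair, mark the current entries of its two processors as \emph{used},
and append the new state of the receiver. Nothing is erased. Let $L_{k,j}(t)$
be the list just before pair $(k,j)$. Entries with equal values are counted
separately.

\begin{lemma}\label{list}
Exactly $2j-2$ entries of $L_{k,j}(t)$ are used, and the others are the states
of the active processors, one for each. The whole list can be arranged as
\begin{equation}\label{formula}
\begin{aligned}
  &t_{k-1,1}+c_{k-1},\ \dots,\ t_{k-1,p-1}+c_{k-1},\\
  &t_{k-1,p-1}+w_{k-1},\\
  &t_{k,1}+w_k,\ \dots,\ t_{k,j-1}+w_k,
\end{aligned}
\end{equation}
where for $k=1$ the first two rows are replaced by $p$ zeros.
\end{lemma}

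\begin{proof}
Each pair uses two entries and adds one for the processor that stays active.
The three rows of~\eqref{formula} come from the senders of segment $k-1$, the
root at the end of segment $k-1$, and the receivers so far of segment $k$.
\end{proof}

\begin{theorem}[Lowery and Langou]\label{main}
Fix any segmentation of the message in the unidirectional, fully connected,
homogeneous system of Section~\ref{model}. If a schedule reduces the segments
in order and has start times $t$, then
\[
  g_{k,j}\le t_{k,j}\qquad\text{for all $k$ and $j$.}
\]
In particular, the uni-greedy schedule has the least completion time among all
such schedules.
\end{theorem}

\begin{proof}
We use induction on $(k,j)$ in lexicographic order. Assume the inequality for
all earlier pairs, if there are any, and put $\tau=t_{k,j}$.

In the given schedule, pairs $(k,1),\dots,(k,j)$ use $2j$ different entries of
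$L_{k,j}(t)$. By~\eqref{ready} and~\eqref{order}, these entries are all at most
$\tau$.

Formula~\eqref{formula} involves only the start times of earlier pairs, so
$L_{k,j}(g)\le L_{k,j}(t)$ entry by entry. Hence $L_{k,j}(g)$ also has $2j$
entries that are at most $\tau$.

The greedy schedule has used only $2j-2$ entries so far. It therefore has two
active processors with states at most $\tau$. Since it chooses the two smallest
states, $g_{k,j}\le\tau$. This completes the induction.

For the last pair we obtain $g_{q,p-1}+w_q\le t_{q,p-1}+w_q$, which compares
the completion times.
\end{proof}

\subsection{Theoretical Results}\label{theor}

The same count determines the greedy start times without reference to
individual processors.

\begin{corollary}\label{recurrence}
The start time $g_{k,j}$ is the $2j$-th smallest entry of $L_{k,j}(g)$.
\end{corollary}

\begin{proof}
The list has $p+j-1\ge2j$ entries. Let $u$ be the $2j$-th smallest. The first
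$j$ pairs of the segment use $2j$ entries that are at most $g_{k,j}$, so
$u\le g_{k,j}$. At least two of the $2j$ smallest entries are unused before
pair $(k,j)$, so $g_{k,j}\le u$.
\end{proof}

Together with~\eqref{formula}, this is a recurrence for the start times. It
shows that they do not depend on how ties are broken or on which processor of
a pair sends. Table~\ref{example} works through a small case.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|c|}
\hline
$k$ & $j$ & $L_{k,j}(g)$ & $g_{k,j}$ \\
\hline
1 & 1 & $0,0,0,0,0$        & 0 \\
1 & 2 & $0,0,0,0,0,3$      & 0 \\
1 & 3 & $0,0,0,0,0,3,3$    & 3 \\
1 & 4 & $0,0,0,0,0,3,3,6$  & 6 \\
\hline
2 & 1 & $2,2,5,8,9$        & 2 \\
2 & 2 & $2,2,5,8,9,5$      & 5 \\
2 & 3 & $2,2,5,8,9,5,8$    & 8 \\
2 & 4 & $2,2,5,8,9,5,8,11$ & 11 \\
\hline
\end{tabular}
\caption{The recurrence for $p=5$, $q=2$, $c_k=2$ and $w_k=3$. The completion
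time is $11+3=14$.}\label{example}
\end{table}

The proof uses the initial states only through the fact that both schedules
share them. Theorem~\ref{main} and Corollary~\ref{recurrence} therefore remain
true when the processors arrive at different times that are known in advance.
The arrival times replace the zeros in Algorithm~\ref{greedy} and
Lemma~\ref{list}.

\section{Conclusion}\label{conc}

We have reproved the theorem of Lowery and Langou that, for each segmentation,
uni-greedy is optimal among in-order reductions in a unidirectional, fully
connected, homogeneous system. Once used states are kept, the proof comes down
to the fact that $2j-2$ uses cannot exhaust $2j$ entries and must leave two
for the next pair.

The in-order assumption is what makes~\eqref{formula} the same for all
schedules. Lowery and Langou report an example in which uni-greedy is beaten
once this assumption is dropped. Their conjecture on the running time of a
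greedy algorithm for bidirectional systems is a separate question, which we
have not addressed.

\end{document}
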